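\documentclass[abstract,fontsize=10pt,DIV=14]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fin}{\hfill$\bullet$}

\title{When Does Local Averaging Destroy Unimodality?\\ The Critical Exponent of a Dither Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study source seeking schemes that follow the gradient of the average of a signal $\psi$ over the region enclosed by a dither curve. We ask when this average destroys the unimodality of $\psi$, and which curves do the least harm. Signals are graded by the exponents $\beta$ for which $\psi^{-1/\beta}$ is convex. For convex planar regions, the Borell--Brascamp--Lieb inequality guarantees a quasi-concave average if $\beta\geq2$. We determine the exact critical exponent of every smooth region. For a circular dither it is $3/2$. No curve has a smaller exponent, and the value $3/2$ is attained precisely by the ovals of nonnegative affine curvature. From the critical exponent on, a source-seeking double integrator is semi-globally practically stable for every dither amplitude. Below it, a search along a line can get trapped. For balls in dimension $n\geq2$, the critical exponent is $n-1/2$.
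\end{abstract}

\section{Introduction}\label{sec:1}
Extremum seeking control optimizes an unknown function by probing it with dither signals. Dithers of large amplitude can carry the system past local extrema \cite{Tan2009}, because the system then responds to a smoothed version of the function \cite{Wildhagen2018}, \cite{Suttner2024}, \cite{Williams2026}. Suttner, Ebenbauer, and Dashkovskiy \cite{SED} give a particularly flexible scheme of this kind. A point mass oscillates along the boundary of a planar region $M$, which the user is free to choose. On average, it is accelerated along the gradient of the mean value $\bar\psi_M$ of the signal $\psi$ over a translate of $M$. The hypotheses of their stability theorem concern $\bar\psi_M$, and they expect this function to have fewer local extrema than $\psi$ \cite[Remark~5]{SED}.

This suggests a question in the opposite direction. \emph{If the signal is already unimodal, when does its average remain so, and what is the best shape of $M$ for this purpose?} Here, unimodal means quasi-concave. In dimension one there is no difficulty. The semicircle kernel of the classical scheme in \cite[Section~3]{SED} is log-concave, and log-concave kernels preserve unimodality \cite{Ibragimov1956}. Related stability results can be found in \cite{Mimmo2022}. In higher dimensions, convolution can destroy quasi-concavity \cite{Sherman1955}, even if the kernel is Gaussian \cite{Ishige2008}.

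The positive results known to us require symmetry or a stronger form of concavity. Centrally symmetric signals and regions are covered by Anderson's theorem \cite{Anderson1955}, and radially symmetric signals by the theory of centers of a body \cite{Sakata2016}. Without symmetry, the standard tool is the Borell--Brascamp--Lieb inequality \cite{Borell1975}, \cite{Brascamp1976}; see \cite{Uhrin1984} for convolutions and \cite{OHara2020} for strict versions. It shows that $\bar\psi_M$ is quasi-concave if $M\subset\R^n$ is convex and $\psi^{-1/\beta}$ is convex for some $\beta\geq n$. The exponent $n$ is optimal when the integrals of $\psi$ over arbitrary convex sets are compared \cite{Borell1975}. Refinements need extra hypotheses, such as equal maximal sections \cite{Dancs1980}, which are not available here.

In the present paper, we exploit that $\bar\psi_M$ compares only translates of a single set. The exponent $n$ can then be lowered, and we find its exact value for every smooth region. In the plane, it lies in $[3/2,2]$ for convex regions and is infinite for all others. It equals $3/2$ exactly if the dither curve is an oval of nonnegative affine curvature (Theorem~\ref{thm:1}). This gives a condition on the original signal under which the scheme in \cite{SED} is stable at every amplitude. For a search along lines, the condition on the exponent is also necessary (Theorem~\ref{thm:2}). For $\beta<1$, every dither curve can create any number of local maxima from a single source (Proposition~\ref{prop:3}). In dimension $n$, balls are again optimal, with exponent $n-1/2$ (Theorem~\ref{thm:3}). The proofs use the localization lemma of Lov\'asz and Simonovits \cite{Lovasz1993} to reduce the problem to an inequality for the chords of $M$.

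\section{Preliminaries}\label{sec:2}
A function $F\colon\R^n\to\R$ is \emph{quasi-concave} if $F(z)\geq\min\{F(x),F(y)\}$ whenever $z$ lies on the segment from $x$ to $y$. This property is preserved under pointwise limits. A \emph{region} is a nonempty compact $n$-dimensional smooth submanifold $M\subset\R^n$ with boundary. We denote its volume by $|M|$ and set
\begin{equation}\label{eq:avg}
\bar\psi_M(q) \ := \ \frac{1}{|M|}\int_M\psi(q+p)\,\mathrm{d}p.
\end{equation}

\begin{definition}
For $\beta>0$, let $\cS_\beta$ be the set of all signals $\psi=V^{-\beta}$, where $V\colon\R^n\to\R_{>0}$ is smooth, radially unbounded, and has a positive definite Hessian at every point. \fin
\end{definition}

Every $\psi\in\cS_\beta$ is quasi-concave, tends to zero at infinity, and has exactly one critical point, its \emph{source}. The set $\cS_\beta$ shrinks as $\beta$ grows. It contains $(1+|q|^2)^{-\beta/2}$ and all Gaussians.

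\begin{definition}
A region $M$ is \emph{$\beta$-admissible} if $\bar\psi_M$ is quasi-concave for every $\psi\in\cS_\beta$. The \emph{critical exponent} $\beta(M)$ is the infimum of all such $\beta$, with $\inf\emptyset=\infty$. \fin
\end{definition}

Both notions are invariant under invertible affine maps. In particular, they do not depend on the size of $M$. The next lemma allows us to work with nonsmooth signals, where $\infty^{-\beta}:=0$.

\begin{lemma}\label{lem:1}
Let $V\colon\R^n\to(0,\infty]$ be convex and lower semicontinuous with $0<\inf V<\infty$. Then $V^{-\beta}$ is the pointwise limit of a uniformly bounded sequence in $\cS_\beta$. The corresponding averages \eqref{eq:avg} converge locally uniformly. \fin
\end{lemma}
\begin{proof}
The function $q\mapsto\inf_p\{V(p)+j|q-p|\}$ is convex, $j$-Lipschitz, and bounded below by $\inf V$. It tends pointwise to $V$ as $j\to\infty$. Convolve it with a smooth probability density supported in the ball of radius $j^{-2}$, which changes it by at most $1/j$. Then add $|q|^2/j$ and take the power $-\beta$. The resulting sequence has the required properties. It converges in $L^1_{\mathrm{loc}}$ by dominated convergence, which gives the last claim.
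\end{proof}

\begin{lemma}[Localization lemma {\cite{Lovasz1993}, \cite[Theorem~2.1]{Kannan1995}}]\label{lem:2}
Let $g_1,g_2\colon\R^n\to\R$ be lower semicontinuous and integrable, with positive integrals. Then there exist $p,d\in\R^n$ and an affine function $J\colon[0,1]\to\R_{\geq0}$ such that $\int_0^1J(s)^{n-1}g_i(p+sd)\,\mathrm{d}s>0$ for $i=1,2$. \fin
\end{lemma}

For $v,w\in\R^2$, we write $[v,w]:=v_1w_2-v_2w_1$. An \emph{oval} is the boundary of a convex planar region whose curvature vanishes nowhere. An oval has a parametrization $w$ by \emph{affine arc length}, which means $[w',w'']=1$. Then $w'''=-\mu\,w'$ for a function $\mu$, called the \emph{affine curvature} \cite{Blaschke1923}. For an ellipse, $\mu$ is a positive constant.

We abbreviate ``globally asymptotically stable'' by GAS. A system with parameter $\epsilon>0$ is \emph{semi-globally practically uniformly asymptotically stable} (SGPUAS) w.r.t.~$x^\ast$ if there is $\zeta\in\mathcal{KL}$ with the following property. For all $R,\sigma>0$ and all sufficiently small $\epsilon$, every solution with $|x(t_0)-x^\ast|\leq R$ satisfies $|x(t)-x^\ast|\leq\zeta(|x(t_0)-x^\ast|,t-t_0)+\sigma$ for all $t\geq t_0$.

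\section{The critical exponent of a planar dither curve}\label{sec:3}
This section treats the two-dimensional source seeker of \cite[Section~4]{SED}.

\subsection{Problem statement and control law}
A point mass obeys $m\ddot q=-\kappa\dot q+f$ with $m,\kappa>0$ and measures a smooth signal $\psi$ at its position $q\in\R^2$. Let $M$ be a planar region with connected boundary and outward unit normal $\nu$. The dither $u$ is a smooth, zero-mean, $T$-periodic curve with $\dot u\neq0$ that runs through $\partial M$ once per period. With constants $c,\omega_H>0$, the control law from \cite{SED} is
\begin{equation}\label{eq:law}
f \ = \ \tfrac{m}{\epsilon^2}\,\ddot u\big(\tfrac t\epsilon\big)+\tfrac{cT}{|M|}\,\big(\psi(q)-\eta\big)\,\big|\dot u\big(\tfrac t\epsilon\big)\big|\,\nu\big(u\big(\tfrac t\epsilon\big)\big),\qquad
\dot\eta \ = \ \omega_H\big(\psi(q)-\eta\big).
\end{equation}
Let $U$ be the zero-mean antiderivative of $u$, and put $\tilde q:=q-u(t/\epsilon)+\epsilon\frac\kappa mU(t/\epsilon)$. By the \emph{closed-loop system} we mean the resulting system with state $[\tilde q,\dot{\tilde q},\eta]^\top$. Its mechanical part has the averaged system
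\begin{equation}\label{eq:plane}
m\,\ddot{\bar q} \ = \ -\kappa\,\dot{\bar q}+c\,\nabla\bar\psi_M(\bar q).
\end{equation}
We use the following result \cite[Theorem~2]{SED}. If \eqref{eq:plane} is GAS w.r.t.~$[\bar q^\ast,0]^\top$, then the closed-loop system is SGPUAS w.r.t.~$[\bar q^\ast,0,\eta^\ast]^\top$, where $\eta^\ast:=\frac1T\int_0^T\psi(\bar q^\ast+u(\tau))\,\mathrm{d}\tau$.

We also consider a search along a line $q_0+\R e$ with $|e|=1$, for instance along a track or a fence. If the second term of $f$ in \eqref{eq:law} is projected onto $e$, then so is the averaged force. The averaged motion $\bar q=q_0+re$ on the line obeys
\begin{equation}\label{eq:line}
m\,\ddot r \ = \ -\kappa\,\dot r+c\,e^\top\nabla\bar\psi_M(q_0+re).
\end{equation}
We call a compact set $D$ a \emph{trap} of \eqref{eq:plane} if $\max_D\bar\psi_M>\max_{\partial D}\bar\psi_M$. The energy $\frac m2|\dot{\bar q}|^2-c\bar\psi_M(\bar q)$ does not increase. Hence a solution that starts with small velocity near a maximizer in $D$ never leaves $D$. Traps of \eqref{eq:line} are defined in the same way on the line. A system with two disjoint traps is not GAS.

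Our task is to compute $\beta(M)$ and to relate it to the stability of \eqref{eq:plane} and \eqref{eq:line}.

\subsection{Analysis and theoretical results}
Let $E$ be a convex planar region, and let $u$ be any regular parametrization of its boundary. A \emph{proper chord} is a pair of boundary points $P=u(\sigma)$, $Q=u(\tau)$ whose tangents are not parallel. Neither point lies on the tangent at the other one, since that line would otherwise support $E$ at both points. We can therefore define
\begin{equation}\label{eq:Lambda}
\Lambda(P,Q) \ := \ \frac{[\dot u(\tau),\ddot u(\tau)]\;[P-Q,\dot u(\sigma)]^2}{[\dot u(\tau),P-Q]\;[\dot u(\tau),\dot u(\sigma)]^2}.
\end{equation}
This number is unchanged by invertible affine maps, and by separate reparametrizations near $P$ and near $Q$. For $\gamma,x>0$, put
\[
R_\gamma(x) \ := \ \gamma\,\big(x^{1/\gamma}-1\big)\big(1-x^{1-1/\gamma}\big).
\]
We say that $E$ satisfies \emph{condition $(C_\gamma)$} if
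\begin{equation}\label{eq:C}
(x-1)^2\Big(\Lambda(P,Q)+\frac{\Lambda(Q,P)}{x}\Big) \ \geq \ R_\gamma(x)
\end{equation}
for every proper chord and every $x>0$.

To see where this condition comes from, use coordinates $(r,s)$ in the plane and write
\[
E_r \ := \ \{s \mid (r,s)\in E\} \ = \ [a(r),b(r)],\qquad \ell \ := \ b-a,
\]
for $r$ in the projection of $E$. Here $a$ is convex and $b$ is concave. Both are continuous on the projection and smooth in its interior. If $\ell'(r)\neq0$, then $P=(r,a(r))$ and $Q=(r,b(r))$ form a proper chord, and \eqref{eq:Lambda} gives
\begin{equation}\label{eq:graph}
\Lambda(P,Q) \ = \ -\frac{\ell\,b''}{\ell'^2} \ \geq \ 0,\qquad \Lambda(Q,P) \ = \ \frac{\ell\,a''}{\ell'^2} \ \geq \ 0.
\end{equation}
For a weight $\phi=W^{-\gamma}$ with $W$ positive and convex, consider the mass of the moving interval,
\begin{equation}\label{eq:G}
G(r) \ := \ \int_{E_r}\phi(s)\,\mathrm{d}s.
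\end{equation}
Suppose that $W$ is smooth. Then $G'=\phi(b)b'-\phi(a)a'$. At a point with $G'=0$ and $b'\neq0$, we have
\[
x \ := \ \frac{a'}{b'} \ = \ \frac{\phi(b)}{\phi(a)} \ = \ \Big(\frac{W(a)}{W(b)}\Big)^{\gamma} \ > \ 0,
\]
and a second differentiation yields
\[
\frac{\ell\,G''}{\phi(b)\,b'^2} \ = \ -\gamma\,\frac{\ell\,W'(b)}{W(b)}+\gamma\,x\,\frac{\ell\,W'(a)}{W(a)}-\frac{\ell}{b'^2}\Big(\frac{a''}{x}-b''\Big).
\]
By convexity, $\ell W'(a)\leq W(b)-W(a)\leq\ell W'(b)$. So the first two terms add up to at most $\gamma(x^{1/\gamma}-1)+\gamma x(x^{-1/\gamma}-1)=R_\gamma(x)$, and
\begin{equation}\label{eq:key}
\frac{\ell\,G''}{\phi(b)\,b'^2} \ \leq \ R_\gamma(x)-\frac{\ell}{b'^2}\Big(\frac{a''}{x}-b''\Big).
\end{equation}
This inequality is strict if $W''>0$, and it is an equality if $W$ is affine. If $x=1$, its right-hand side is nonpositive. If $x\neq1$, then $\ell'=(1-x)b'$, and by \eqref{eq:graph} its right-hand side equals
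\begin{equation}\label{eq:rhs}
R_\gamma(x)-(x-1)^2\Big(\Lambda(P,Q)+\frac{\Lambda(Q,P)}{x}\Big).
\end{equation}

\begin{lemma}\label{lem:3}
Let $\gamma>0$.
\begin{enumerate}
\item Let $E$ be a convex planar region that satisfies $(C_\gamma)$, or a strip between two parallel non-vertical lines. Then $G$ is quasi-concave for every $W\colon\R\to(0,\infty]$ as in Lemma~\ref{lem:1}.
\item If a convex planar region violates $(C_\gamma)$, then it has an affine image $E$ with the following properties. The point $0$ is interior to the projection of $E$, and $G'(0)=0<G''(0)$ for some affine function $W$ that is positive on $E_0$. \fin
\end{enumerate}
\end{lemma}
\begin{proof}
1) By Lemma~\ref{lem:1}, we may assume that $W$ is smooth with $W''>0$. Suppose that $G(r_1)<\min\{G(r_0),G(r_2)\}$ for some $r_0<r_1<r_2$. Then $[r_0,r_2]$ lies in the projection of $E$, and we may assume that $r_1$ minimizes $G$ on this interval. Thus $G'(r_1)=0\leq G''(r_1)$. If $b'(r_1)=0$, then also $a'(r_1)=0$, so $r_1$ maximizes $b$ and minimizes $a$. This gives $E_{r_0}\subset E_{r_1}$, which contradicts $G(r_1)<G(r_0)$. If $b'(r_1)\neq0$, then the strict form of \eqref{eq:key} gives $G''(r_1)<0$, again a contradiction. For a strip, only the value $x=1$ occurs in this step.

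2) Let \eqref{eq:C} fail for $P,Q,x$. Then $x\neq1$. Choose affine coordinates with $P=(0,0)$ and $Q=(0,1)$. The tangents at these points are neither vertical nor parallel, so $0$ is interior to the projection and $\ell'(0)\neq0$. A shear $(r,s)\mapsto(r,s+kr)$ adds $k$ to both $a'$ and $b'$. Choose $k$ such that $b'(0)=\ell'(0)/(1-x)$, and hence $a'(0)=x\,b'(0)$. Let $W$ be affine with $W(0)=x^{1/\gamma}$ and $W(1)=1$. Then $G'(0)=0$, equality holds in \eqref{eq:key}, and \eqref{eq:rhs} is positive.
\end{proof}

The next proposition shows that the integrals \eqref{eq:G} decide admissibility. We state it in every dimension for use in Section~\ref{sec:4}. A \emph{section} of a convex region $M\subset\R^n$ is its intersection with a two-dimensional affine plane that meets the interior of $M$. Such a plane is transversal to $\partial M$, so a section is a convex planar region. For $n=2$, the only section is $M$.

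\begin{proposition}\label{prop:1}
Let $n\geq2$ and $\gamma>0$. A convex region $M\subset\R^n$ is $(n-1+\gamma)$-admissible if and only if each of its sections satisfies $(C_\gamma)$. \fin
\end{proposition}

\begin{proposition}\label{prop:2}
A convex planar region satisfies $\Lambda(P,Q)\geq1/2$ for all proper chords if and only if its boundary is an oval with $\mu\geq0$. \fin
\end{proposition}

Both propositions are proved in the Appendix. They lead to the main results of this section.

\begin{theorem}\label{thm:1}
Let $M$ be a planar region.
\begin{enumerate}
\item If $M$ is not convex, then $\beta(M)=\infty$.
\item If $M$ is convex, then it is $\beta$-admissible exactly for $\beta\geq\beta(M)$, and
\[
\beta(M) \ = \ 1+\min\{\gamma>0 \mid M\text{ satisfies }(C_\gamma)\} \ \in \ \big[\tfrac32,2\big].
\]
\item We have $\beta(M)=3/2$ if and only if $\partial M$ is an oval of nonnegative affine curvature. In particular, disks have critical exponent $3/2$. \fin
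\end{enumerate}
\end{theorem}
\begin{proof}
1) Since $M$ is the closure of its interior, there are two interior points whose connecting segment contains a point outside $M$. Let $\psi$ be a centered isotropic Gaussian density. As its variance tends to zero, $|M|\,\bar\psi_M(-p)$ tends to $1$ for $p$ in the interior of $M$, and to $0$ for $p\notin M$. So $\bar\psi_M$ is not quasi-concave for small variance, although $\psi$ belongs to every $\cS_\beta$.

2) The set of all $\gamma$ for which $(C_\gamma)$ holds is closed in $\R_{>0}$, because $R_\gamma(x)$ is continuous in $\gamma$. It contains $1$, because $R_1=0$. It contains no $\gamma<1/2$: as $x\to\infty$, we then have $R_\gamma(x)\sim\gamma x^{1/\gamma}$, while the left-hand side of \eqref{eq:C} is $O(x^2)$ for a fixed proper chord. The claim follows from Proposition~\ref{prop:1} and the nesting of the sets $\cS_\beta$.

3) We have $R_{1/2}(x)=\frac12(x-1)^2(1+1/x)$. Thus $(C_{1/2})$ states that
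\[
\big(\Lambda(P,Q)-\tfrac12\big)+\tfrac1x\big(\Lambda(Q,P)-\tfrac12\big) \ \geq \ 0
\]
for all proper chords and all positive $x\neq1$. Letting $x\to\infty$ shows that this is equivalent to $\Lambda\geq1/2$ for all proper chords. Now apply Proposition~\ref{prop:2}.
\end{proof}

\begin{theorem}\label{thm:2}
Let $M$ be the region in control law \eqref{eq:law}, and let $\beta>0$.
\begin{enumerate}
\item If $\beta\geq\beta(M)$ and $\psi\in\cS_\beta$, then $\bar\psi_M$ has exactly one critical point $\bar q^\ast$, and
\begin{equation}\label{eq:radial}
\nabla\bar\psi_M(q)^\top(q-\bar q^\ast) \ < \ 0\qquad\text{for all }q\neq\bar q^\ast.
\end{equation}
System \eqref{eq:plane} is GAS w.r.t.~$[\bar q^\ast,0]^\top$, and the closed-loop system is SGPUAS w.r.t.~$[\bar q^\ast,0,\eta^\ast]^\top$. Moreover, \eqref{eq:line} has a GAS equilibrium for every line.
\item If $\beta<\beta(M)$, then there exist $\psi\in\cS_\beta$ and a line for which \eqref{eq:line} has two disjoint traps. \fin
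\end{enumerate}
\end{theorem}
\begin{proof}
1) By Theorem~\ref{thm:1}, $M$ is $\beta$-admissible. We first show that, for every $q$ and every unit vector $e$,
\begin{equation}\label{eq:strict}
e^\top\nabla\bar\psi_M(q)=0\qquad\Longrightarrow\qquad e^\top\nabla^2\bar\psi_M(q)\,e<0.
\end{equation}
Let $p_M$ be the centroid of $M$. Choose a smooth, compactly supported function $\chi$ with $\chi(p)=(e^\top(p-q-p_M))^2$ on a neighborhood of $q+M$. Then $\bar\chi_M(q+re)=\bar\chi_M(q)+r^2$ for small $|r|$. For small $\lambda>0$, we have $\psi+\lambda\chi\in\cS_\beta$, since positivity of the signal and positive definiteness of the Hessian are open conditions on the compact support of $\chi$. If \eqref{eq:strict} failed, then the average of $\psi+\lambda\chi$ would have a strict local minimum at $q$ along $q+\R e$. This contradicts admissibility.

The restriction of $\bar\psi_M$ to any line is positive and tends to zero at both ends. By \eqref{eq:strict}, each of its critical points is a strict local maximum. Hence it has exactly one critical point, with positive derivative before it and negative derivative after it. Applying this to the lines through a global maximizer $\bar q^\ast$ gives \eqref{eq:radial}. The function
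\[
L \ := \ \tfrac12\big|\kappa(\bar q-\bar q^\ast)+m\dot{\bar q}\big|^2+\tfrac12m^2|\dot{\bar q}|^2+2mc\big(\bar\psi_M(\bar q^\ast)-\bar\psi_M(\bar q)\big),
\]
a variant of the one in \cite[Appendix]{SED}, is positive definite and radially unbounded. Along \eqref{eq:plane}, its derivative
\[
\dot L \ = \ c\kappa\,\nabla\bar\psi_M(\bar q)^\top(\bar q-\bar q^\ast)-m\kappa\,|\dot{\bar q}|^2
\]
is negative definite. So \eqref{eq:plane} is GAS, and \cite[Theorem~2]{SED} applies. The same function in one variable, centered at the maximizer on the line, works for \eqref{eq:line}.

2) There are $\psi\in\cS_\beta$, a line, and $r_0<r_1<r_2$ such that $F(r):=\bar\psi_M(q_0+re)$ satisfies $F(r_1)<\min\{F(r_0),F(r_2)\}$. Since $F$ is positive and vanishes at infinity, $[-1/\delta,r_1-\delta]$ and $[r_1+\delta,1/\delta]$ are traps for small $\delta>0$.
\end{proof}

For smaller exponents, traps also appear when the motion is not restricted to a line.

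\begin{proposition}\label{prop:3}
For every planar region $M$, every $\beta\in(0,1)$, and every positive integer $N$, there exists $\psi\in\cS_\beta$ such that \eqref{eq:plane} has $N$ pairwise disjoint traps. \fin
\end{proposition}

The proof is given in the Appendix. The signal constructed there is a thin plume. Its strength falls downstream while its width grows, and the average detects only the product of the two.

\begin{remark}
For a circular dither, Theorem~\ref{thm:2} gives stability for all $\psi\in\cS_{3/2}$ and all radii. As in \cite{SED}, the limit point $\bar q^\ast$ maximizes $\bar\psi_M$ and may differ from the source. Proposition~\ref{prop:3} shows that quasi-concavity of $\psi$ and uniqueness of its critical point do not suffice for any dither curve. \fin
\end{remark}

\subsection{Examples}
\begin{example}
The skewed signal $\psi(q)=\big(\sqrt{1+|q|^2}-\tfrac9{10}q_1\big)^{-3/2}$ belongs to $\cS_{3/2}$. So the closed-loop system is SGPUAS for every elliptic dither, whatever its size and orientation. This signal has no center of symmetry. Also, $\psi^{-1/2}$ is radially unbounded with sublinear growth, and hence not convex. Thus neither Anderson's theorem nor the Borell--Brascamp--Lieb inequality applies. \fin
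\end{example}

\begin{example}
Let $\varrho(\theta)$ be the radius of curvature of an oval as a function of the tangent angle. The affine arc length element is $\varrho^{2/3}\mathrm{d}\theta$, and differentiation gives $\mu=(g+g'')/\varrho$ with $g=\varrho^{-1/3}$. For the rounded triangles with $\varrho=1+\alpha\cos3\theta$ and $0\leq\alpha<1$, we obtain
\[
\varrho^{10/3}\mu \ = \ \varrho\,(1+4\alpha\cos3\theta)+4\alpha^2\sin^23\theta.
\]
All of these curves are ovals, but their critical exponent is $3/2$ exactly for $\alpha\leq1/4$. \fin
\end{example}

\begin{example}
Let $M=\{p\mid p_1^4+p_2^4\leq1\}$. The curvature vanishes at both ends of the proper chord $P=(1,0)$, $Q=(0,1)$, so $\Lambda(P,Q)=\Lambda(Q,P)=0$. Since $R_\gamma(2)>0$ for every $\gamma<1$, we get $\beta(M)=2$. Both bounds in Theorem~\ref{thm:1} are therefore attained. \fin
\end{example}

\section{The critical exponent in higher dimensions}\label{sec:4}
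We now turn to averages over regions in $\R^n$ with $n\geq2$.

\subsection{Problem statement}
A single integrator with a nearly spherical dither can approximate the gradient system
\begin{equation}\label{eq:grad}
\dot{\bar q} \ = \ c\,\nabla\bar\psi_M(\bar q),
\end{equation}
where $M$ is a ball; see the accounts in \cite[Section~1]{SED} and \cite[Section~I]{Williams2026}. We ask for the critical exponent of the ball, and whether another region has a smaller one. Non-convex regions have $\beta(M)=\infty$ by the same argument as in the plane.

\subsection{Analysis and theoretical results}
\begin{theorem}\label{thm:3}
A convex region $M\subset\R^n$ is $\beta$-admissible exactly for $\beta\geq\beta(M)$, and
\begin{equation}\label{eq:ndim}
\beta(M) \ = \ n-2+\sup\{\beta(E)\mid E\text{ is a section of }M\} \ \in \ \big[n-\tfrac12,n\big].
\end{equation}
Balls and ellipsoids have the smallest possible value $n-1/2$. If $\beta\geq\beta(M)$ and $\psi\in\cS_\beta$, then \eqref{eq:grad} is GAS w.r.t.~the unique critical point of $\bar\psi_M$. \fin
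\end{theorem}
\begin{proof}
Let $\gamma>0$. By Proposition~\ref{prop:1} in dimensions $n$ and $2$, the region $M$ is $(n-1+\gamma)$-admissible if and only if every section is $(1+\gamma)$-admissible. Together with Theorem~\ref{thm:1} and the nesting of the sets $\cS_\beta$, this proves the first claim and \eqref{eq:ndim}. The sections of an ellipsoid are bounded by ellipses and have exponent $3/2$. Finally, the derivation of \eqref{eq:radial} from admissibility does not depend on the dimension. Hence $|\bar q-\bar q^\ast|^2$ is a strict Lyapunov function for \eqref{eq:grad}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:3} and Lemma~\ref{lem:1} give an inequality of Brunn--Minkowski type outside the Borell--Brascamp--Lieb range. Let $V$ be as in Lemma~\ref{lem:1}, let $B_0,B_1\subset\R^n$ be Euclidean balls of equal radius, and let $\lambda\in[0,1]$. Then
\[
\int_{(1-\lambda)B_0+\lambda B_1}V^{-\beta} \ \geq \ \min\Big\{\int_{B_0}V^{-\beta},\ \int_{B_1}V^{-\beta}\Big\}\qquad\text{for }\beta\geq n-\tfrac12.
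\]
This statement is false for every $\beta\in(0,n-\frac12)$. \fin
\end{remark}

\section{Conclusions and outlook}\label{sec:5}
Local averaging can create local extrema as well as remove them. Each smooth convex region has a critical exponent from which on it preserves unimodality, and this exponent is determined by the chord inequality \eqref{eq:C}. Circular dithers are optimal, and so are all other ovals of nonnegative affine curvature.

The critical exponent is the exact threshold for quasi-concavity and for the stability of the search along lines. We have not determined the exact threshold for the stability of the unrestricted system \eqref{eq:plane}. That system is GAS for all $\psi\in\cS_\beta$ if $\beta\geq\beta(M)$, and it can have many traps if $\beta<1$. The remaining range, which is $1\leq\beta<3/2$ for a circular dither, is open.

\appendix
\section*{Proofs of Propositions \ref{prop:1}, \ref{prop:2}, and \ref{prop:3}}

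\begin{proof}[Proof of Proposition~\ref{prop:1}]
Put $\beta:=n-1+\gamma$.

\emph{Sufficiency.} Let every section satisfy $(C_\gamma)$, and suppose that $\bar\psi_M$ is not quasi-concave for some $\psi=V^{-\beta}\in\cS_\beta$. After a translation of $\psi$, there are $e\neq0$ and $r_0<r_1<r_2$ such that the integral of $\psi$ over $M+r_1e$ is smaller than its integrals over $M+r_0e$ and $M+r_2e$. The two functions
\[
\psi\cdot\big(\mathbf{1}_{\operatorname{int}M+r_ie}-\mathbf{1}_{M+r_1e}\big),\qquad i=0,2,
\]
are lower semicontinuous and integrable, with positive integrals. Let $p,d,J$ be given by Lemma~\ref{lem:2}. Define $\phi(s):=J(s)^{n-1}\psi(p+sd)$ for $s\in[0,1]$ and $\phi(s):=0$ otherwise. Define $G$ by \eqref{eq:G} with
\[
E \ := \ \{(r,s)\in\R^2\mid p+sd-re\in M\}.
\]
By the conclusion of Lemma~\ref{lem:2}, the set $p+\operatorname{span}\{d,e\}$ meets the interior of $M$, and
\begin{equation}\label{eq:dip}
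G(r_1) \ < \ \min\{G(r_0),G(r_2)\}.
\end{equation}

The function $W:=\phi^{-1/\gamma}$ is lower semicontinuous with $0<\inf W<\infty$, because $\phi$ is upper semicontinuous, bounded, and not identically zero. It is finite exactly on the interval $\{s\in[0,1]\mid J(s)>0\}$, where
\[
W(s) \ = \ J(s)\,\Big(\frac{V(p+sd)}{J(s)}\Big)^{\beta/\gamma}.
\]
Since $\beta/\gamma>1$, the map $(j,v)\mapsto j\,(v/j)^{\beta/\gamma}$ is jointly convex on $\R_{>0}^2$, being the perspective of a convex function. It is also increasing in $v$. So $W$ is convex.

If $d$ and $e$ are linearly independent, then $E$ is an affine image of a section and satisfies $(C_\gamma)$. If $d$ is a nonzero multiple of $e$, then $E$ is a non-vertical strip. In both cases, $G$ is quasi-concave by Lemma~\ref{lem:3}. If $d=0$, then $G$ is a positive multiple of the indicator function of an interval, which is also quasi-concave. Each case contradicts \eqref{eq:dip}.

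\emph{Necessity.} Suppose that a section violates $(C_\gamma)$. Choose affine coordinates $(r,s,y)\in\R\times\R\times\R^{n-2}$ in which this section is $M\cap\{y=0\}$ and equals the set $E$ from the second part of Lemma~\ref{lem:3}. Let $W$ be the affine function given there. We can choose $h>0$ and a compact interval $I$ on which $W$ is positive, such that $\pm h$ are interior to the projection of $E$ and
\[
E_{-h}\cup E_0\cup E_h \ \subset \ I,\qquad G(\pm h) \ > \ G(0).
\]
For $\delta>0$, let $V_\delta(r,s,y):=W(s)$ on the compact convex set
\[
\big\{(r,s,y)\ \big|\ s\in I,\ |(r,y)|\leq\delta\,W(s)\big\},
\]
and let $V_\delta:=\infty$ elsewhere. Let $e_1$ be the first coordinate vector, and let $\rho\in\{-h,0,h\}$. The substitution $(r,y)=\delta W(s)\,\xi$ with $\xi=(\xi_1,\xi_2)\in\R\times\R^{n-2}$ gives
\[
\delta^{1-n}\int_{M-\rho e_1}V_\delta^{-\beta} \ = \ \int_IW(s)^{-\gamma}\int_{|\xi|\leq1}\mathbf{1}_M\big(\rho+\delta W(s)\xi_1,\ s,\ \delta W(s)\xi_2\big)\,\mathrm{d}\xi\,\mathrm{d}s.
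\]
The point $(\rho,s,0)$ lies on $\partial M$ only for $s=a(\rho)$ and $s=b(\rho)$. By dominated convergence, the right-hand side tends, as $\delta\to0$, to $G(\rho)$ times the volume of the unit ball in $\R^{n-1}$. So, for small $\delta$, the average of $V_\delta^{-\beta}$ is strictly smaller at $0$ than at $\pm he_1$. By Lemma~\ref{lem:1}, the same holds for some $\psi\in\cS_\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Every boundary point $Q$ belongs to a proper chord, and $\Lambda(P,Q)=0$ if the curvature vanishes at $Q$. For both implications, we may therefore assume that the boundary is an oval. Fix $Q$, move it to the origin, and parametrize the oval by affine arc length with $w(0)=Q$. Put
\[
H(\sigma) \ := \ [w'(0),w(\sigma)],\qquad K(\sigma) \ := \ [w(\sigma),w'(\sigma)].
\]
Then $H(0)=H'(0)=0$, $H''(0)=1$, and $H'''=-\mu H'$. Let $\sigma_1$ be the first positive zero of $H'$. The point $w(\sigma_1)$ is the only other boundary point whose tangent is parallel to the one at $Q$. On $(0,\sigma_1)$, the functions $H$, $H'$, and $K$ are positive, and \eqref{eq:Lambda} reads
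\[
\Lambda(w(\sigma),Q) \ = \ \frac{K^2}{H\,H'^2}.
\]
Thus $\Lambda(w(\sigma),Q)-\frac12$ has the same sign as $Z:=K/H'-\sqrt{H/2}$. Since $K=O(\sigma^2)$, we have $Z\to0$ as $\sigma\downarrow0$. The determinant identity
\[
[w,w'']\,[v,w']-[w,w']\,[v,w''] \ = \ [v,w]\,[w',w'']
\]
with $v=w'(0)$ gives $K'H'-KH''=H$. Therefore
\[
Z' \ = \ \frac{H}{H'^2}-\frac{H'}{2\sqrt{2H}} \ = \ \frac{(2H)^{3/2}-H'^3}{2\sqrt{2H}\,H'^2}.
\]
So $Z'$ has the same sign as $Y:=2H-H'^2$. Finally, $Y(0)=0$ and
\[
Y'(\sigma) \ = \ 2H'(\sigma)\big(1-H''(\sigma)\big) \ = \ 2H'(\sigma)\int_0^\sigma\mu\,H'.
\]
If $\mu\geq0$ everywhere, then $Y\geq0$ and hence $Z\geq0$ on $(0,\sigma_1)$. The other arc from $Q$ to $w(\sigma_1)$ is covered by reflecting the oval and reversing the parameter, which changes neither $\mu$ nor $\Lambda$. If instead $\mu<0$ at some point $Q$, then $Y<0$ and hence $Z<0$ for small $\sigma>0$. This gives proper chords with $\Lambda<1/2$.
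\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
Let $v$ be the piecewise linear interpolant of $s\mapsto s^{1/\beta}$ at the nonnegative integers. Since $1/\beta>1$, the function $v$ is convex and increasing. Moreover, $s\,v(s)^{-\beta}$ equals $1$ at the positive integers and is less than $1$ at all other $s>0$. For $\delta>0$, let $V_\delta(q):=v(\delta q_1)$ on the trapezoid
\[
\big\{q\in\R^2\ \big|\ \tfrac12\leq\delta q_1\leq N+\tfrac12,\ |q_2|\leq\delta^2q_1\big\},
\]
and let $V_\delta:=\infty$ elsewhere. Put
\[
F_\delta(q) \ := \ \int_{q+M}V_\delta^{-\beta},\qquad S_\delta(s) \ := \ \max_{q_2\in\R}F_\delta(s/\delta,q_2).
\]
Let $\omega(h)$ be the largest area of the intersection of $M$ with a horizontal strip of half-width $h$. By Lebesgue's differentiation theorem, $\omega(h)/(2h)\to\ell^\ast$ as $h\to0$, where $\ell^\ast\in(0,\infty)$ is the essential supremum of the lengths of the horizontal slices of $M$.

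Choose $R$ with $|p|\leq R$ on $M$. Fix $s\in(\frac12,N+\frac12)$ and put $s_\pm:=s\pm\delta R$. On the set $(s/\delta,q_2)+M$, the first coordinate lies between $s_-/\delta$ and $s_+/\delta$. For small $\delta$, the half-width of the trapezoid over this range lies between $\delta s_-$ and $\delta s_+$. Hence
\[
v(s_+)^{-\beta}\,\omega(\delta s_-) \ \leq \ S_\delta(s) \ \leq \ v(s_-)^{-\beta}\,\omega(\delta s_+),
\]
and so $S_\delta(s)/(2\delta)\to\ell^\ast s\,v(s)^{-\beta}$ as $\delta\to0$. We can thus fix $\delta<1/(N+1)$ such that $S_\delta(k)>S_\delta(k\pm\frac13)$ for $k=1,\dots,N$. Also, $F_\delta(q)=0$ for $|q_2|\geq R+1$. On each of the disjoint rectangles
\[
D_k \ := \ \big[(k-\tfrac13)/\delta,\ (k+\tfrac13)/\delta\big]\times[-R-1,R+1],
\]
the maximum of $F_\delta$ therefore exceeds its maximum on the boundary. By Lemma~\ref{lem:1}, these $N$ strict inequalities also hold for $\bar\psi_M$ with a suitable $\psi\in\cS_\beta$.
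\end{proof}

\end{document}
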